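# How Much Faction Structure Does Population-level Balance Force?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent space models for signed networks often accommodate balance theory by dividing the nodes into two hostile factions. Tang and Zhu showed that such a division gives population-level balance for every latent distribution, and noted that their condition might be relaxed. We determine how far. Suppose that every expected sign has magnitude at least $\varepsilon$ and that, with constant edge probability, triangles are balanced for every latent distribution. We prove that the best division into two factions has sign agreement at least $e^{-180/\varepsilon}$. For small $\varepsilon$, we construct block models whose agreement is at most $e^{-c/\varepsilon}$, whereas the two-faction condition gives at least $\varepsilon$. These models remain balanced under every logistic inner-product edge model, of any dimension, whose logits lie below a fixed negative constant. Triangles are exceptional: the same requirement on loops of any fixed odd length $\ell\ge5$ forces agreement polynomial in $\varepsilon$. Consequently, at a fixed edge density, the worst-case number of nodes needed to distinguish the signs from fair coins is $e^{\Theta(1/\varepsilon)}$ for triangles and polynomial in $1/\varepsilon$ for longer odd loops.

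## 1 Introduction

Many networks record whether a relation is friendly or hostile. A loop in such a *signed network* is balanced if the product of its signs is positive. Harary (1953) connected this local property to a global one. In a complete signed graph, balance of all triangles is equivalent to balance of all loops. Both are equivalent to a division into two factions, with positive edges inside factions and negative edges between them. Observed networks are only partly balanced; see Kirkley et al. (2019) and the review by Vaccario et al. (2026).

Tang and Zhu (2023) gave a stochastic formulation. They call a random signed adjacency matrix $A$ *population-level balanced* if the product of the signs on a triangle has positive expectation, given that the triangle is present. In their model, nodes have independent latent variables $u_i\sim P$ in a space $\mathcal U$. Given these, each pair is independently joined with probability $B(u_i,u_j)\in(0,1)$, and an edge is positive with logit $f(u_i,u_j)$. Their Proposition 1 shows that

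$$f(a,b)f(b,c)f(c,a)>0\quad\text{for all }a,b,c\in\mathcal U\tag{1}$$

guarantees balance for every $P$ and $B$. Their Theorem 1 shows that (1) is equivalent to a division of $\mathcal U$ into at most two factions. This condition underlies their latent polar variables and the balanced block model of Chen, Tang and Zhu (2026). They remark that it leaves room for relaxation, which suggests studying all sign functions that guarantee balance whatever the latent distribution.

**Definition 1 (Hereditary balance).** For $\ell\ge3$, the function $f$ is *hereditarily $\ell$-balanced* if, for constant $B$ and every distribution $P$ on $\mathcal U$,

$$E\big(A_{12}A_{23}\cdots A_{\ell1}\ \big|\ |A_{12}A_{23}\cdots A_{\ell1}|=1\big)>0.$$

Thus every subpopulation must be population-level balanced. We ask how much of the two-faction conclusion survives when all expected signs have magnitude at least $\varepsilon$. For triangles, some faction structure always survives, but its worst-case strength is $e^{-\Theta(1/\varepsilon)}$ as $\varepsilon\to0$. For each longer odd loop it is polynomial in $\varepsilon$. So triangles, which determine everything in Harary's theorem, are exponentially weaker than pentagons at the population level.

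The closest earlier bound comes from the cone argument of Linial and Meshulam (2006). Dividing the nodes by their relation to one well-chosen node gives agreement at least the expected sign product on a triangle. Chen, Wang and Tang (2024) develop inference for this expectation. Definition 1 prescribes only its sign, so the cone argument gives no bound in terms of $\varepsilon$. Hereditary subgraph conditions also appear in the theory of quasirandom graphs (Simonovits and Sós 1997; Conlon et al. 2018; Yue 2026). There, two-sided control of counts in large subsets forces randomness. Here, a one-sided condition on all subpopulations forces structure. To our knowledge, the bounds below and the separation between loop lengths are new.

Section 2 relates Definition 1 to condition (1) and to inner-product edge models. Section 3 presents the construction. Section 4 gives the lower bounds and their consequence for testing, and Section 5 discusses what remains open. Complete proofs follow in the Supplemental Material.

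## 2 Hereditary Balance in Latent Space Models

**Notation.** The space $\mathcal U$ is standard Borel, and $f$ is symmetric and measurable. The expected sign of an edge is $T=\tanh(f/2)$. We say that $f$ has *margin* $\varepsilon\in(0,1)$ if $|T|\ge\varepsilon$ on $\mathcal U\times\mathcal U$. For a finite measure $\nu$, put

$$b_\ell(\nu)=\int T(u_1,u_2)T(u_2,u_3)\cdots T(u_\ell,u_1)\,d\nu^{\otimes\ell}.$$

Hereditary $\ell$-balance means that $b_\ell(\nu)>0$ for every nonzero finite measure $\nu$.

**Definition 2 (Faction agreement).** The faction agreement of $(f,P)$ is

$$\Gamma(f,P)=\sup_{g:\,\mathcal U\to[-1,1]}\iint g(u)g(u')T(u,u')\,dP(u)\,dP(u'),$$

where $g$ is measurable. Let $\Gamma_\ell(\varepsilon)$ be its infimum over all $\mathcal U$, all $P$, and all hereditarily $\ell$-balanced $f$ with margin $\varepsilon$.

To interpret this, give each node an independent label $s_i\in\{\pm1\}$ with mean $g(u_i)$. For constant $B$, the integral is the probability that an edge has sign $s_is_j$, minus the probability that it does not. Under (1) with margin $\varepsilon$, we have $\Gamma=E|T|\ge\varepsilon$.

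Definition 1 uses constant edge probabilities, but for triangles it covers much more. Let the nodes carry independent copies of $\zeta=(u,\alpha,z)\in\mathcal U\times\mathbb R\times\mathbb R^k$, with any dependence among the three components. Signs still have logit $f(u_i,u_j)$. Set

$$\Theta_{ij}=\alpha_i+\alpha_j+z_i^\top z_j.\tag{2}$$

Following Ma et al. (2020), Tang and Zhu use the edge probability $\sigma(\Theta_{ij})$, where $\sigma(x)=1/(1+e^{-x})$. Its sparse limit is $e^{\Theta_{ij}}$.

**Proposition 1.** *Suppose that $f$ never vanishes.*

*(i) The network is population-level balanced for every $P$ and every $B$ if and only if (1) holds.*

*(ii) With edge probabilities $e^{\Theta_{ij}}$, the network is population-level balanced for every $k$ and every law of $\zeta$ having $\Theta_{12}<0$ almost surely if and only if $f$ is hereditarily 3-balanced.*

So (1) cannot be relaxed if the edge mechanism is arbitrary. For inner-product edges in the sparse limit, hereditary 3-balance is exactly the weakest condition that can replace it.

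## 3 Balanced Block Models with Almost No Factions

Let $\mathcal U=\{1,\dots,K\}$. Let $S$ be a symmetric matrix with zero diagonal and independent fair signs above the diagonal. For $\varepsilon\le1/2$, define $f$ through

$$T=\tfrac12I+\varepsilon S.\tag{3}$$

Each community is internally friendly, and the relations between communities are chosen at random. The margin is $\varepsilon$. The next theorem shows that exponentially many communities are compatible with balance in every subpopulation.

**Theorem 1.** *Fix $M_2>0$, and put $\kappa=2/(1-e^{-M_2})$ and $c_0=1/(14000\kappa^3)$. Suppose that $6\le K\le e^{c_0/\varepsilon}$. With probability at least $1-2/K$, model (3) has both of the following properties.*

*(i) For every $k$ and every law of $\zeta$ with $\Theta_{12}\le-M_2$ almost surely, the network with edge probabilities $\sigma(\Theta_{ij})$ is population-level balanced. In particular, $f$ is hereditarily 3-balanced.*

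*(ii) For uniform $P$, the integral operator with kernel $T$ has norm at most $5/\sqrt K$ on $L^2(P)$. In particular, $\Gamma(f,P)\le5/\sqrt K$.*

The restriction $\Theta_{ij}\le-M_2$ is one of those defining Tang and Zhu's parameter space. We need no lower bound on edge probabilities and no bound on the dimension or the norms of the latent positions. One matrix $S$ works for all of these choices and for all community proportions.

**Remark 1.** Polar variables explain almost nothing in this example, even in many dimensions. Take uniform $P$ and constant $B$, and predict signs with logit $\eta=v(u)^\top v(u')$ for any $v:\mathcal U\to\mathbb R^d$. The expected log-likelihood gain per edge over a fair coin is

$$E\{T\eta/2-\log\cosh(\eta/2)\}\le\tfrac52K^{-1/2}\,E\|v(u)\|^2.$$

The excess of balanced triangles under uniform $P$ is also small, as the cone bound $b_3(P)\le\Gamma(f,P)$ requires. The content of Theorem 1 is that no reweighting can reverse its sign.

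## 4 Theoretical Results

### 4.1 Results for triangles

The construction is optimal up to the constant in the exponent.

**Theorem 2.** *If $f$ is hereditarily 3-balanced with margin $\varepsilon$, then $\Gamma(f,P)\ge e^{-180/\varepsilon}$ for every $P$. Consequently, there is an absolute constant $c>0$ such that, for all sufficiently small $\varepsilon$,*

$$e^{-180/\varepsilon}\le\Gamma_3(\varepsilon)\le e^{-c/\varepsilon}.$$

The lower bound does not depend on the size or dimension of the latent space. Its proof uses nested neighborhoods, as in Erdős and Szekeres (1935). The role of mutually hostile sets of size about $1/\varepsilon$ parallels that of negative cliques in work on equiangular lines (Balla et al. 2018).

**Remark 2.** Balance for a single $P$ gives no such bound. In (3), replace $S$ by $-S$ if necessary so that $\operatorname{tr}S^3\ge0$. For uniform $P$ we then have $b_3(P)>0$ for every $K$, while $\Gamma\to0$ in probability as $K\to\infty$.

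### 4.2 Results for longer loops

Tang and Zhu also extend their sufficient condition to $\ell$-loops. The converse depends sharply on $\ell$.

**Theorem 3.** *For every odd $\ell\ge5$ there is $c_\ell>0$ such that, for all sufficiently small $\varepsilon$,*

$$c_\ell\,\varepsilon^{4050}\le\Gamma_\ell(\varepsilon)\le600\,\varepsilon^2.$$

*For even $\ell\ge4$ and $\varepsilon\le1/2$, we have $\Gamma_\ell(\varepsilon)=0$.*

The exponent 4050 has not been optimized. The lower bound assumes balance only for the single length $\ell$. By Theorems 1 and 3, for small $\varepsilon$ there are models in which triangles are balanced in every subpopulation, while pentagons are unbalanced in some subpopulation.

The proof uses a discrepancy of order $\sqrt m$ among $m$ sampled points, in the spirit of Erdős and Spencer (1972). A longer loop can return repeatedly to one heavily weighted latent point, and this amplifies the discrepancy.

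### 4.3 Results for testing

Fix $B\equiv\rho\in(0,1)$. Consider testing fair independent signs, $f\equiv0$, against all $(f,P)$ for which $f$ is hereditarily $\ell$-balanced with margin $\varepsilon$. Let $n_\ell(\varepsilon)$ be the smallest number of nodes for which some test has type I error plus worst-case type II error at most $1/2$.

**Corollary 1.** *For all sufficiently small $\varepsilon$, and with constants that may depend on $\rho$,*

$$e^{c/\varepsilon}\le n_3(\varepsilon)\le e^{C/\varepsilon},\qquad n_\ell(\varepsilon)\le C_\ell\,\varepsilon^{-8100}\quad(\ell\ge5\text{ odd}).$$

*If the alternative is restricted to functions with margin $\varepsilon$ that satisfy (1), then $C\varepsilon^{-2}$ nodes suffice.*

The lower bound applies to every test, regardless of computational cost. Replacing (1) by the weakest condition of Proposition 1(ii) therefore raises the number of nodes required from polynomial to exponential.

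## 5 Discussion

Population-level balance of triangles is far weaker than the two-faction assumption, even when it holds in every subpopulation. Polynomial sample size guarantees must therefore use more than triangle balance and a margin. For detection, hereditary balance of pentagons is enough.

We have not determined the constant in the exponent of $\Gamma_3$, or the correct power of $\varepsilon$ for longer odd loops. Our construction is also random, and an explicit one would be of interest.

# Supplemental Material

We use three standard facts.

- **Nets.** The unit sphere of $\mathbb R^m$ has a subset $\mathcal N_m$ of size at most $9^m$ such that $\|Q\|_{op}\le2\max_{v\in\mathcal N_m}|v^\top Qv|$ for every symmetric $Q$ (Vershynin 2018, Sections 4.2 and 4.4).
- **Hypercontractivity.** A polynomial $Q$ of degree two in independent fair signs satisfies $\|Q\|_{L^q}\le(q-1)\|Q\|_{L^2}$ for $q\ge2$ (O'Donnell 2014, Theorem 9.21).
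- **Khintchine's inequality.** For independent fair signs $s_j$, we have $E|\sum_js_ja_j|\ge\|a\|_2/\sqrt3$.

## S1 Proof of Proposition 1

(i) Under (1), every triple of latent values contributes positively to $E(A_{12}A_{23}A_{31})$. This is Tang and Zhu's argument.

Conversely, a point mass at $a$ gives $f(a,a)>0$, which proves (1) for triples with a repeated point. For distinct $a,b,c$, let $P$ be uniform on them. On these points, take $B=\delta$ on the diagonal and $B=1/2$ off it. Letting $\delta\to0$ gives $T(a,b)T(b,c)T(c,a)\ge0$, and the product is nonzero.

(ii) For necessity, take $z=0$ and $\alpha$ constant. For sufficiency, let $\xi\sim N(0,I_k)$ and put

$$w_\xi(\zeta)=\exp(2\alpha+\xi^\top z-\|z\|^2/2).$$

The Gaussian moment generating function gives the Hubbard–Stratonovich identity

$$e^{\Theta_{12}+\Theta_{23}+\Theta_{31}}=E_\xi\{w_\xi(\zeta_1)w_\xi(\zeta_2)w_\xi(\zeta_3)\}.\tag{S1}$$

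Let $\nu_\xi$ have density $w_\xi$ with respect to the law of $\zeta$. It is nonzero. By (S1), the cube of its mass has expectation at most one, so it is almost surely finite. Writing $\bar\nu_\xi$ for its marginal on $\mathcal U$, Fubini's theorem gives

$$E(A_{12}A_{23}A_{31})=E_\xi\,b_3(\bar\nu_\xi)>0.\qquad\square$$

## S2 Proof of Theorem 1

Define the symmetric trilinear form $\Lambda(x,y,w)=\sum_{a,b,c}x_ay_bw_cS_{ab}S_{bc}S_{ca}$.

**Lemma S1.** *Let $K\ge6$. With probability at least $1-2/K$, we have $\|S\|_{op}\le8\sqrt K$ and*

$$|\Lambda(x,y,w)|\le864\,(\log K)\,\|p\|_1\|p\|_2^2$$

*for all $x,y,w,p\in\mathbb R^K$ with $|x|,|y|,|w|\le p$ coordinatewise.*

*Proof.* For a unit vector $v$, Hoeffding's inequality gives $\Pr(|v^\top Sv|>4\sqrt K)\le2e^{-4K}$. A union bound over $\mathcal N_K$ shows that the norm bound fails with probability at most $2\cdot9^Ke^{-4K}\le1/K$.

For a sequence of distinct indices $a_1,\dots,a_m$ and $v\in\mathbb R^m$, put

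$$Q_j(v)=\sum_{i,i'<j}v_iv_{i'}S_{a_ia_{i'}}S_{a_ia_j}S_{a_{i'}a_j},\qquad1\le j\le m.$$

Fix the sequence and a unit vector $v$, and condition on the entries of $S$ among $a_1,\dots,a_{j-1}$. Then $Q_j(v)$ is a quadratic polynomial in the fresh signs $S_{a_ia_j}$, with second moment at most 2. By hypercontractivity, the conditional expectation of $e^{|Q_j(v)|/8}$ is at most

$$\sum_{q\ge0}\frac{(\sqrt2\,q/8)^q}{q!}\le\sum_{q\ge0}(\sqrt2\,e/8)^q\le2.$$

The earlier $Q_i(v)$ are determined by the conditioning. Iterating and applying Markov's inequality,

$$\Pr\Big(\sum_{j\le m}|Q_j(v)|>8m\log(36K^2)\Big)\le2^m(36K^2)^{-m}.$$

Take a union bound over $m$, over the at most $K^m$ sequences, and over $v\in\mathcal N_m$. The total failure probability is at most $\sum_{m\ge1}(2K)^{-m}\le1/K$.

Outside this event, apply the net inequality to each quadratic form $\sum_j\pm Q_j$. Since $36K^2\le K^4$, we obtain

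$$\sum_{j\le m}|Q_j(v)|\le64\,m\,(\log K)\,\|v\|_2^2\tag{S2}$$

for every $m$, every sequence, and every $v$.

Given $x\in\mathbb R^K$, order the indices so that $v_j=x_{a_j}$ is nonincreasing in absolute value, and set $v_{K+1}=0$. Grouping triples by their last index gives $\Lambda(x,x,x)=3\sum_jv_jQ_j(v)$. Summation by parts and (S2) yield

$$|\Lambda(x,x,x)|\le3\sum_{m=1}^K(|v_m|-|v_{m+1}|)\sum_{j\le m}|Q_j(v)|\le192\,(\log K)\,\|x\|_1\|x\|_2^2.$$

Finally, $6\Lambda(x,y,w)$ is the average of $s_1s_2s_3\Lambda(h,h,h)$ over $s\in\{\pm1\}^3$, where $h=s_1x+s_2y+s_3w$. Since $|h|\le3p$, the constant becomes $27\cdot192/6=864$. $\square$

*Proof of Theorem 1.* Work on the event of Lemma S1. The operator norm in (ii) is at most $(1/2+8\varepsilon\sqrt K)/K\le5/\sqrt K$.

For (i), write $\sigma(\Theta)=e^\Theta J$, where $J=1/(1+e^\Theta)$. We first expand $J$ into products. On the support of $(\alpha,z)$ we have $2\alpha+\|z\|^2\le-M_2$. Otherwise, two independent draws near a violating point would have $\Theta_{12}>-M_2$. Hence $d(\zeta)=\exp(\alpha+\|z\|^2/2+M_2/2)$ is at most one, and

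$$J(\zeta,\zeta')=\sum_{j\ge0}(-1)^je^{-jM_2}\,d(\zeta)^jd(\zeta')^j\,e^{-j\|z-z'\|^2/2}.$$

As in Rahimi and Recht (2007), the Gaussian factor equals

$$E_\xi\{\cos(\sqrt j\,\xi^\top z)\cos(\sqrt j\,\xi^\top z')+\sin(\sqrt j\,\xi^\top z)\sin(\sqrt j\,\xi^\top z')\}.$$

Therefore

$$J(\zeta,\zeta')=\int\varphi_\omega(\zeta)\varphi_\omega(\zeta')\,\pi(d\omega),\tag{S3}$$

where $|\varphi_\omega|\le1$ and the signed measure $\pi$ has total variation at most $\kappa$.

By (S1), it suffices to prove that

$$I=\int T_{12}T_{23}T_{31}\,J_{12}J_{23}J_{31}\,d\nu^{\otimes3}>0$$

for each finite measure $\nu=\nu_\xi$, where subscripts indicate the arguments. Let $p_a=\nu(u=a)$.

If two of the three communities coincide, then $T_{12}T_{23}T_{31}$ is $1/8$ or $\varepsilon^2/2$, and so is at least $\varepsilon^2/2$. Also $J\ge1/2$. The triples with $u_1=u_2$ alone have mass $\|p\|_1\|p\|_2^2$. Thus triples with a repeated community contribute at least $\varepsilon^2\|p\|_1\|p\|_2^2/16$.

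For three distinct communities, apply (S3) to each factor $J$. Their contribution is $\varepsilon^3$ times an integral of $\Lambda(x,y,w)$ against $\pi^{\otimes3}$. Here $x_a=\int_{\{u=a\}}\varphi_\omega\varphi_{\omega'}\,d\nu$, and $y,w$ have the same form, so $|x|,|y|,|w|\le p$. Lemma S1 gives

$$I\ge\varepsilon^2\|p\|_1\|p\|_2^2\Big(\frac1{16}-864\,\kappa^3\varepsilon\log K\Big)>0,$$

because $16\cdot864<14000$. Taking $z=0$ and $\alpha=-M_2/2$ gives hereditary 3-balance. $\square$

## S3 Proof of Theorem 2

The upper bound follows from Theorem 1 with $M_2=1$ and $K=\lfloor e^{c_0/\varepsilon}\rfloor$.

For the lower bound, put $\delta=4^{-60/\varepsilon}$ and $\gamma=\Gamma(f,P)/\delta^2$. It suffices to show that $\gamma\ge\varepsilon^9/20$, since $\delta^2\varepsilon^9/20\ge e^{-180/\varepsilon}$. We may therefore assume $\gamma\le\varepsilon/2$. Write $P_Z$ for $P$ conditioned on $Z$. Definition 2, applied to $g1_Z$, gives

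$$\iint g(u)g(u')T(u,u')\,dP_Z\,dP_Z\le\gamma\qquad\text{whenever }|g|\le1\text{ and }P(Z)\ge\delta.\tag{S4}$$

**Step 1: a mutually hostile set with many common enemies.** For integers $h\ge0$ with $a_h=2^h\varepsilon\le1$, put $m_h=\lceil8/a_h\rceil+1\le10/a_h$.

Start from $Z=\mathcal U$, and suppose that the current set has $P(Z)\ge\delta$. By (S4) with $g=1$, some $x\in Z$ has $\int T(x,u)\,dP_Z(u)\le\varepsilon/2$. Since $|T|\ge\varepsilon$, the negative part of $T(x,\cdot)$ has $P_Z$-integral at least $\varepsilon/4$. Hence the sets

$$Z^{(h)}=\{u\in Z:\ a_h\le-T(x,u)<2a_h\}$$

satisfy $\sum_h2^hP_Z(Z^{(h)})\ge1/8$. As $\sum_{h\ge0}2^h4^{-h-2}=1/8$, some level $h$ has $P_Z(Z^{(h)})\ge4^{-h-2}$. Record $x$ at that level and replace $Z$ by $Z^{(h)}$.

Stop when some level $h$ has been used $m_h$ times. This must happen, since there are finitely many levels. Throughout the process,

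$$P(Z)\ge\prod_h4^{-(h+2)m_h}\ge4^{-(10/\varepsilon)\sum_{h\ge0}(h+2)2^{-h}}=\delta,$$

so every step is justified.

Let $Z$ be the final set. Write $a=a_h$ and $m=m_h$ for the stopping level, and let $y_1,\dots,y_m$ be the points recorded at that level. Because the sets are nested,

$$T(y_i,y_j)\le-a\quad(i\ne j),\qquad-2a<T(y_i,u)\le-a\quad(u\in Z).$$

**Step 2: testing balance on this set.** Let $\omega=m^{-1}\sum_i\delta_{y_i}$. For $t>0$, write

$$b_3(P_Z+t\omega)=I_0+3tI_1+3t^2I_2+t^3I_3,$$

where $I_j$ integrates $j$ vertices against $\omega$ and the others against $P_Z$. Applying (S4) with $g=T(x,\cdot)$ and averaging over $x$ gives $I_0,I_1\le\gamma$. Also $I_3\le1$. Step 1 gives

$$I_2\le\frac{4a^2m-a^3m(m-1)}{m^2}\le-\frac{4a^2}m\le-\frac{\varepsilon^3}3.$$

Hereditary balance now implies $0<(1+3t)\gamma-\varepsilon^3t^2+t^3$. Taking $t=\varepsilon^3/2$ gives $\frac52\gamma>\varepsilon^9/8$, as required. $\square$

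## S4 Proof of Theorem 3

For a finite measure $\nu$, the quantity $b_\ell(\nu)$ is the sum of the $\ell$-th powers of the eigenvalues of $T$ on $L^2(\nu)$.

**Upper bounds.** For even $\ell$, it follows that every $f$ with a positive margin is hereditarily $\ell$-balanced. Letting $K\to\infty$ in (3), with $\|S\|_{op}\le8\sqrt K$, gives $\Gamma_\ell(\varepsilon)=0$.

For odd $\ell$, take $K=\lfloor(17\varepsilon)^{-2}\rfloor$. Then $\varepsilon\|S\|_{op}<1/2$, so the matrix (3) is positive definite with norm at most one. It is therefore hereditarily $\ell$-balanced, and uniform $P$ gives $\Gamma\le1/K\le600\varepsilon^2$.

**Lower bound.** Let $\ell=2r+1$ with $r\ge2$, and let $f$ be hereditarily $\ell$-balanced with margin $\varepsilon$. Write $\lambda$ for the operator norm of $T$ on $L^2(P)$.

**Lemma S2.** $\Gamma(f,P)\ge\lambda^5$.

*Proof.* The eigenvalues satisfy $\sum_i\lambda_i^2\le1$ and $\sum_i\lambda_i^\ell>0$. Let $\lambda_+>0$ be the largest, with unit eigenfunction $\phi$. The function $g=T\phi$ is bounded by one, so $\Gamma\ge\lambda_+^3$. Every negative eigenvalue satisfies

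$$|\lambda_i|^\ell\le\sum_{\lambda_j>0}\lambda_j^\ell\le\lambda_+^{\ell-2}.$$

Hence $\lambda\le\lambda_+^{1-2/\ell}\le\lambda_+^{3/5}$. $\square$

**Lemma S3.** *There is an absolute constant $C_0$ with the following property. Suppose that the integer $m\ge C_0\varepsilon^{-30}$ satisfies $\lambda\le m^{-3}$. Then there are points $y_0,\dots,y_m$ and a measurable set $Z$ such that the matrices*

$$H_{ij}=T(y_i,y_j),\qquad G_{ij}=\int_ZT(y_i,u)T(y_j,u)\,dP(u)$$

*satisfy*

$$\sum_{i\ne j}G_{ij}^2\le4,\qquad\|H\|_{op}\le m^{4/5},\qquad X:=-\sum_{j=1}^mH_{0j}G_{0j}\ge\frac{\varepsilon^3\sqrt m}{10}.$$

*Proof.* Draw the points independently from $P$, and put $\psi_i=T(y_i,\cdot)$. In this proof $C$ denotes an absolute constant.

Consider the at most $m^2$ functions $\psi_i\psi_j$ with $i<j$. In the inner product of two different ones, some index $i$ occurs exactly once. That inner product equals $(T\chi)(y_i)$, where $|\chi|\le1$ and $\chi$ is independent of $y_i$. Its second moment is thus at most $\lambda^2$.

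By Markov's inequality, with probability at least $1-m^{-2}$, the off-diagonal part of the Gram matrix of these functions has Frobenius norm at most one. The Gram matrix then has operator norm at most 2. Consequently $\sum_{i<j}\langle1_Z,\psi_i\psi_j\rangle^2\le2$ for every $Z$, which is the first bound.

Next, separate the terms of $\operatorname{tr}H^4$ with four distinct indices. Since $b_4(P)\le\lambda^2$,

$$E\operatorname{tr}H^4\le(m+1)^4\lambda^2+6(m+1)^3\le Cm^3.$$

Let $\mathcal E$ be the event that the Gram matrix has norm at most 2 and that $\|H\|_{op}\le m^{4/5}$. Markov's inequality gives $\Pr(\mathcal E^c)\le Cm^{-1/5}$.

Now put

$$W(u)=\sum_{j=1}^mT(y_0,y_j)T(y_j,u),\qquad F=\psi_0W,\qquad Z=\{F<0\}.$$

Then $X=\frac12\int(|F|-F)\,dP\ge0$. Given $y_0$ and $u$, the summands $\xi_j$ of $W(u)$ are independent and identically distributed, with $\varepsilon^2\le|\xi_j|\le1$. Their mean is $\theta(u)=(T\psi_0)(u)$, and $\|\theta\|_{L^2(P)}\le\lambda$. In particular,

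$$EX^2\le m+m^2\lambda^2\le2m,\qquad E\int F\,dP\le m\lambda.$$

Let $\xi'_j$ be conditionally independent copies of the $\xi_j$. Symmetrization, Khintchine's inequality and Cauchy–Schwarz give, conditionally on $y_0$,

$$E|W(u)|\ge\frac12E\Big|\sum_j(\xi_j-\xi_j')\Big|\ge\frac{\sqrt m}4E|\xi_1-\xi_1'|\ge\frac{\sqrt m}4\big(\varepsilon^2-|\theta(u)|\big).$$

Since $|\psi_0|\ge\varepsilon$, it follows that $EX\ge\varepsilon^3\sqrt m/8-m\lambda$. By Cauchy–Schwarz,

$$E(X1_{\mathcal E})\ge\varepsilon^3\sqrt m/8-m^{-2}-Cm^{2/5}>\varepsilon^3\sqrt m/10$$

when $C_0$ is large. Some outcome in $\mathcal E$ therefore satisfies the third bound. $\square$

From now on, $C$ denotes constants depending only on $\ell$. Take $m=\lceil C_1\varepsilon^{-90}\rceil$, with $C_1$ sufficiently large in terms of $\ell$. We show that $\lambda>m^{-9}$. Lemma S2 then gives $\Gamma\ge m^{-45}\ge c_\ell\varepsilon^{4050}$.

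Suppose instead that $\lambda\le m^{-9}$. Apply Lemma S3 and put $g_0=G_{00}\le1$. The matrix $G$ is positive semidefinite with diagonal entries at most one, so $\|G\|_{op}\le3$. Hence $\sum_jG_{0j}^2\le3g_0$. Cauchy–Schwarz gives $X^2\le3mg_0$, and therefore

$$g_0\ge\varepsilon^6/300\ge m^{-1/15}.\tag{S5}$$

**Step 1: weighting the sampled points.** Let $q=g_0^2m^{-2/5}$ and $D=\operatorname{diag}(1,q,\dots,q)$. We claim that

$$\Phi:=\operatorname{tr}\{DH(DG)^r\}\le-g_0^r.\tag{S6}$$

Write $\Phi=\sum_{k=0}^{r+1}\beta_kq^k$. Here $\beta_k$ is the sum of $H_{i_0i_1}G_{i_1i_2}\cdots G_{i_ri_0}$ over tuples with exactly $k$ nonzero indices. We have $\beta_0\le g_0^r$ and

$$\beta_1=-2g_0^{r-1}X+(r-1)H_{00}\,g_0^{r-2}\sum_{j\ge1}G_{0j}^2\le-2g_0^{r-1}X+Cg_0^{r-1}.$$

For $2\le k\le r$, fix the positions of the nonzero indices. At least one index is zero, so the sum splits at the zero positions into a product of scalars. Each scalar is the $(0,0)$ entry of a product of factors $H$, $G$ and coordinate projections. At least $r-2k$ of the factors $G$ have both indices zero and equal $g_0$. Bounding the other factors by their operator norms gives

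$$|\beta_k|\le Cm^{4/5}g_0^{r-2k},\qquad\text{and so}\qquad|\beta_k|q^k\le Cg_0^r.$$

This also holds when $r<2k$, because $g_0\le1$.

For $k=r+1$, delete row and column $0$ to obtain $H'$ and $G'$. Let $\Delta$ be the diagonal part of $G'$. Then $|\operatorname{tr}(H'\Delta^r)|\le m$ and $\|H'\|_F\le m$. Since $\|G'-\Delta\|_F\le2$, telescoping gives $\|G'^r-\Delta^r\|_F\le2r3^{r-1}$. Thus $|\beta_{r+1}|\le Cm$, and

$$|\beta_{r+1}|q^{r+1}\le Cg_0^r\,m^{1-2(r+1)/5}\le Cg_0^r.$$

The last inequality needs $r\ge2$; it is the step that fails for triangles.

Adding these bounds and using (S5),

$$\Phi\le g_0^r\big(C-2g_0Xm^{-2/5}\big)\le g_0^r\big(C-\varepsilon^9m^{1/10}/1500\big).$$

This proves (S6) when $C_1$ is large.

**Step 2: an unbalanced subpopulation.** Put $t=m^{-4}$ and

$$\nu=P|_Z+t\sum_{i=0}^mD_{ii}\,\delta_{y_i},$$

where $P|_Z$ is the unnormalized restriction. Regard $\nu$ as the image of a measure on the disjoint union of $\{0,\dots,m\}$ and $Z$. Then $b_\ell(\nu)=\operatorname{tr}(R+V)^\ell$ on $\mathbb R^{m+1}\oplus L^2(Z,P)$, where

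$$R=\begin{pmatrix}0&L^*\\L&0\end{pmatrix},\qquad V=\begin{pmatrix}tD^{1/2}HD^{1/2}&0\\0&T_Z\end{pmatrix}.$$

Here $Le_i=\sqrt{tD_{ii}}\,T(y_i,\cdot)|_Z$, and $T_Z$ is the compression of $T$ to $L^2(Z,P)$.

We have $L^*L=tD^{1/2}GD^{1/2}$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence $\|R\|_{op}^2\le t(g_0+3q)\le4tg_0$. Using (S5), we also have

$$\|V\|_{op}\le m^{-3}\le(4tg_0)^{1/2},\qquad\operatorname{tr}|V|^3\le t^3m^{4/5}(m+1)^2+\lambda\le5m^{-9}.$$

Expand $(R+V)^\ell$ into $2^\ell$ products. A product with an odd number of factors $R$ is block off-diagonal and has trace zero. Since $\ell$ is odd, only products with an odd number of factors $V$ remain.

By (S6), those with one factor $V$ contribute

$$\ell\,t^{r+1}\Phi+\ell\operatorname{tr}\{(LL^*)^rT_Z\}\le-\ell\,t^{r+1}g_0^r+\ell(m+1)(4tg_0)^r\lambda.$$

For a product with at least three factors $V$, apply Hölder's inequality for traces. Use the Schatten 3-norm on three such factors and the operator norm on the other $2r-2$ factors. Its trace is then at most $5m^{-9}(4tg_0)^{r-1}$ in absolute value.

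Combining these bounds with (S5),

$$b_\ell(\nu)\le t^{r+1}g_0^r\big(-\ell+Cm^{-4}+Cm^{-14/15}\big)<0$$

when $C_1$ is large. This contradicts hereditary $\ell$-balance. $\square$

## S5 Proof of Corollary 1

**Upper bounds.** Suppose that $\Gamma\ge\gamma>0$ throughout the alternative. Put $N=\binom n2$, and reject when

$$\max_{s\in\{\pm1\}^n}\ \frac1{\rho N}\sum_{i<j}s_is_jA_{ij}\ge\frac\gamma2.$$

Under the null, Hoeffding's inequality bounds the rejection probability by $2^n\exp(-\rho^2\gamma^2N/8)$.

Under an alternative, choose $g$ attaining at least $3\gamma/4$ in Definition 2, and draw independent labels $s_i$ with means $g(u_i)$. For these labels, the normalized sum has mean at least $3\gamma/4$. Its variance is at most $4/(\rho^2n)$, since terms on disjoint pairs are independent. By Chebyshev's inequality, the type II error is at most $64/(\rho^2\gamma^2n)$.

Hence $n\ge C/(\rho\gamma)^2$ suffices. Now apply Theorem 2, Theorem 3, or the bound $\Gamma\ge\varepsilon$ under (1).

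**Lower bound.** Use model (3) with uniform $P$ and $K=\lfloor e^{c_0/\varepsilon}\rfloor\ge6$, where $c_0$ corresponds to $M_2=1$. Average over $S$. If the $n$ nodes lie in distinct communities, their edges use distinct entries of $S$, so the network has exactly the null distribution. This mixture is therefore within total variation distance $n^2/(2K)$ of the null.

Conditioning $S$ on the event of Theorem 1 changes the mixture by at most $2/K$ in total variation, and places every component in the alternative. For $n\le\sqrt K/2$, the two errors of any test thus sum to at least

$$1-\frac{n^2}{2K}-\frac2K\ge1-\frac18-\frac13>\frac12.$$

Hence $n_3(\varepsilon)>\sqrt K/2\ge e^{c/\varepsilon}$ for small $\varepsilon$. $\square$
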